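# A Short Proof of a Corrected Semilocal Convergence Theorem for Homeier's Newton-like Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Wu, Chen, Liu and Dai stated a semilocal convergence theorem for Homeier's method under the γ-condition with $\alpha\le 3-2\sqrt2$. We show that the theorem is false as stated, so no proof at full strength exists. Its error estimate fails for a scalar equation, and the iteration can break down for a smooth map on $\mathbb R^{14}$ satisfying all its hypotheses. We give a short proof of a corrected theorem. Existence and local uniqueness of the solution hold in the original range. Convergence, with a quadratic error estimate, holds when $\alpha\le 1/7$ and the domain contains a somewhat larger ball. The convergence proof estimates a single step and needs no majorising sequence.

**AMS subject classifications:** 65J15, 65H10

**Key words:** Newton-like method, nonlinear equation, γ-condition, error estimate, counterexample.

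## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $\Omega\subset X$ be open and convex, and consider the equation
$$F(x)=0 \tag{1.1}$$
for a continuous map $F:\Omega\to Y$. A semilocal theorem uses information near a starting point $x_0$ to show that a solution exists and that an iteration finds it. For the Newton method the classical results are those of Kantorovich [1] and Smale [2]. Wang [3] treated a bound on $F''$, the γ-condition, in place of Smale's analyticity assumption.

Among the third-order variants of the Newton method is the harmonic mean method of Özban [4] and Homeier [5],
$$\begin{cases} y_n=x_n-F'(x_n)^{-1}F(x_n),\\ x_{n+1}=x_n-\frac12\big[F'(x_n)^{-1}+F'(y_n)^{-1}\big]F(x_n).\end{cases}\tag{1.2}$$
Its local error equation for systems is derived in Ref. [6]. Semilocal analyses of two-step methods of this kind include those of Ezquerro, Hernández & Salanova [7], Argyros [8] and Ling & Liang [9].

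The work closest to ours is by Lin *et al.* [10]. In the notation of Section 2, their Theorem 2.1 assumes the γ-condition, $\alpha\le3-2\sqrt2$ and $\overline{S(x_0,t^*)}\subset\Omega$, and asserts that:

- **(a)** Eq. (1.1) has a locally unique solution $x^*$;
- **(b)** the iteration (1.2) is well defined and converges to $x^*$;
- **(c)** $\|x_n-x_0\|\le t^*$ and $\|x_n-x^*\|\le t^*-t_n$ for all $n$.

**Assertions (b) and (c) are false.** The argument in Ref. [10] breaks in two places. Its Lemma 2.1 claims $t_{n+1}<t^*$, whereas the scalar sequence can overshoot $t^*$. Also, its estimate of $F(x_{n+1})$ equates a positive double integral with the negative number $g(s_n)-g(t_n)-g'(s_n)(s_n-t_n)$. We know of no earlier correction.

We therefore prove less than was stated. We keep (a) in the full range. We prove (b), with a replacement for (c), when $\alpha\le1/7$ and $\overline{S(x_0,7\beta/4)}\subset\Omega$. The constants $1/7$ and $7/4$ are not claimed to be optimal.

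The proof shows that the γ-condition at $x_0$ implies the γ-condition at $x_1$ with a smaller $\alpha$. This replaces the two coupled majorising sequences and the six-part induction of Ref. [10]. The idea of re-estimating $\beta$ and $\gamma$ at the next iterate is Smale's [2]. Beyond elementary calculus we use only the Banach lemma: if $\|I-A\|\le c<1$, then $A$ is invertible and $\|A^{-1}\|\le1/(1-c)$.

Section 2 proves the corrected theorem. The examples in Section 3, which are not needed for that proof, show that the ball, the error estimate and the bound on $\alpha$ all have to change. Section 4 concludes.

## 2. Main Results

Write $S(x,R)$ for the open ball with centre $x$ and radius $R$, and put $r=1-1/\sqrt2=0.2928\ldots$. For $\beta,\gamma>0$ let $\alpha=\beta\gamma$ and
$$g(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t},\qquad t<1/\gamma .$$
The function $g$ is convex, and $g'<0$ on $[0,r/\gamma)$. When $\alpha\le3-2\sqrt2$, its smallest zero is
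$$t^*=\frac{1+\alpha-\sqrt{(1+\alpha)^2-8\alpha}}{4\gamma}\le\frac r\gamma .$$
We write $t_n,s_n$ for the points $x_n,y_n$ that (1.2) produces for $g$ from $t_0=0$. They are needed only for the counterexamples.

**Definition 2.1** (cf. Refs. [3, 10]). The map $F$ satisfies the *γ-condition at $x_0\in\Omega$ with constants $(\beta,\gamma)$* if it is of class $C^2$ on $\Omega\cap S(x_0,r/\gamma)$, the operator $F'(x_0)$ is invertible, and
$$\|F'(x_0)^{-1}F(x_0)\|\le\beta,\qquad \|F'(x_0)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}=g''(\|x-x_0\|)$$
for all $x\in\Omega\cap S(x_0,r/\gamma)$.

The iteration (1.2) commutes with invertible affine changes of the variable, and is unchanged if $F$ is multiplied by an invertible operator. Replacing $F$ by $x\mapsto\gamma F'(x_0)^{-1}F(x_0+x/\gamma)$, we may thus assume when convenient that
$$x_0=0,\qquad F'(0)=I,\qquad\gamma=1,\qquad\beta=\alpha. \tag{2.1}$$

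**Lemma 2.1.** *Assume the γ-condition and (2.1). If $x\in\Omega$ and $\|x\|\le t<r$, then $F'(x)$ is invertible and*
$$\|I-F'(x)\|\le(1-t)^{-2}-1<1,\qquad \|F'(x)^{-1}\|\le\frac1{2-(1-t)^{-2}} .$$

*Proof.* Integrate the bound on $F''$ along the segment $[0,x]$ and apply the Banach lemma. □

The next identity is a shorter form of Lemma 2.3 of Ref. [10]. Merging two of the integrals there keeps the cancellation between them.

**Lemma 2.2.** *Let $x,y,x_+$ be the points of one step of (1.2), lying in a convex open set on which $F$ is $C^2$. Put $d=y-x$ and $\delta=x_+-y$. Then*
$$F'(y)\delta=-\tfrac12\big(F'(y)-F'(x)\big)d, \tag{2.2}$$
$$F(x_+)=\int_0^1\big(\tfrac12-\theta\big)F''(x+\theta d)\,d^2\,\mathrm d\theta+\int_0^1(1-\theta)F''(y+\theta\delta)\,\delta^2\,\mathrm d\theta. \tag{2.3}$$

*Proof.* Substituting $F(x)=-F'(x)d$ in (1.2) gives (2.2), with no use of $F''$. By Taylor's formula at $x$ and by (2.2),
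$$F(y)=\int_0^1(1-\theta)F''(x+\theta d)\,d^2\,\mathrm d\theta,\qquad F'(y)\delta=-\frac12\int_0^1F''(x+\theta d)\,d^2\,\mathrm d\theta .$$
Inserting these in Taylor's formula for $F(y+\delta)$ gives (2.3). □

**Lemma 2.3.** *Let $F$ satisfy the γ-condition at $x_0$ with constants $(\beta,\gamma)$, where $\alpha\le1/7$ and $\overline{S(x_0,7\beta/4)}\subset\Omega$. Then $y_0$ and $x_1$ are well defined, and $F$ satisfies the γ-condition at $x_1$ with constants*
$$\beta_1=\tfrac53\alpha\beta,\qquad\gamma_1=4\gamma .$$
*Moreover, $\overline{S(x_1,7\beta_1/4)}\subset\overline{S(x_0,7\beta/4)}$.*

*Proof.* Assume (2.1). Since $\|y_0\|\le\beta\le1/7$, Lemma 2.1 and (2.2) give
$$\|x_1-y_0\|\le\frac12\cdot\frac{36}{23}\cdot\frac{13}{36}\,\beta=\frac{13}{46}\beta,\qquad \|x_1\|\le\frac{59}{46}\beta\le\rho:=\frac{59}{322}.$$
In particular $x_1\in\Omega$. We have $(1-\rho)^2>2/3$ and $(1-\rho)^3>1/2$. Hence $\|F'(x_1)^{-1}\|\le2$, and $\|F''\|\le4$ on $[y_0,x_1]$.

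As $g''$ is convex and $g''(1/7)<10/3$, we also have $\|F''(\theta y_0)\|\le2(1-\theta)+\frac{10}3\theta$ for $0\le\theta\le1$. Both $\theta$ and $1-\theta$ have integral $1/8$ against $|\frac12-\theta|$, so (2.3) yields
$$\|F(x_1)\|\le\frac18\Big(2+\frac{10}3\Big)\beta^2+2\Big(\frac{13}{46}\Big)^2\beta^2\le\frac56\beta^2 .$$
Thus $\|F'(x_1)^{-1}F(x_1)\|\le\frac53\beta^2=\beta_1$.

If $x\in\Omega$ and $t=\|x-x_1\|<r/4$, then $\|x\|\le\rho+t<r$, and
$$\|F'(x_1)^{-1}F''(x)\|\le\frac4{(1-\rho-t)^3}\le\frac4{(1-\rho)^3(1-4t)^3}\le\frac8{(1-4t)^3}.$$
This is the required bound with $\gamma_1=4$. Finally, $\|x_1\|+\frac74\beta_1\le\frac43\beta+\frac5{12}\beta=\frac74\beta$, which gives the inclusion of balls. □

**Theorem 2.1.** *Let $F$ satisfy the γ-condition at $x_0$ with constants $(\beta,\gamma)$.*

1. *If $\alpha\le3-2\sqrt2$ and $\overline{S(x_0,t^*)}\subset\Omega$, then $F$ has a zero $x^*\in\overline{S(x_0,t^*)}$, and it has at most one zero in $\Omega\cap S(x_0,r/\gamma)$.*

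2. *If $\alpha\le1/7$ and $\overline{S(x_0,7\beta/4)}\subset\Omega$, then part 1 applies. The iteration (1.2) is well defined, stays in $\overline{S(x_0,7\beta/4)}$ and converges to $x^*$, with*
$$\|x_n-x^*\|\le\frac{7\beta}{4^{\,n+1}}\;q^{2^n-1},\qquad q=\frac{20\alpha}3\le\frac{20}{21}. \tag{2.4}$$
*If in addition $F''$ is Lipschitz near $x^*$, then $\|x_{n+1}-x^*\|=O(\|x_n-x^*\|^3)$.*

*Proof.* Assume (2.1).

Part 1 is classical (cf. Refs. [1, 3]), and we include the usual argument. Put $P(x)=x-F(x)$ and $\varphi(t)=t+g(t)$. By Lemma 2.1, $\|P'(x)\|\le\varphi'(\|x\|)<1$ on the convex set $\Omega\cap S(0,r)$. So $P$ has at most one fixed point there.

Let $w_0=0$, $w_{k+1}=P(w_k)$ and $\tau_0=0$, $\tau_{k+1}=\varphi(\tau_k)$. The $\tau_k$ increase and stay below $t^*=\varphi(t^*)$. We have $\|w_1\|\le\tau_1$. Integrating $P'$ along $[w_{k-1},w_k]$ gives, by induction,
$$\|w_k\|\le\tau_k,\qquad\|w_{k+1}-w_k\|\le\varphi(\tau_k)-\varphi(\tau_{k-1})=\tau_{k+1}-\tau_k .$$
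Hence $w_k$ converges to a fixed point $x^*$ of $P$ with $\|x^*\|\le t^*$.

In part 2, $7\beta/4\le1/4<r$ and $g(7\beta/4)\le-\frac34\beta+\frac7{12}\beta<0$. So $t^*<7\beta/4$ and part 1 applies. Since $\beta_1\gamma_1=q\alpha\le1/7$, Lemma 2.3 reproduces its own hypotheses at $x_1$. Applying it repeatedly, we find that every $x_n$ is defined and that the γ-condition holds there with
$$\gamma_n=4^n,\qquad\beta_n=4^{-n}q^{2^n-1}\beta .$$
The closed balls $\overline{S(x_n,7\beta_n/4)}$ contain $x_n$ and $y_n$, are nested, and shrink to a point $\bar x\in\Omega\cap S(0,r)$. By Lemma 2.1, $\|F(x_n)\|\le\|F'(x_n)\|\beta_n\le2\beta_n$, so $F(\bar x)=0$. Therefore $\bar x=x^*$ and $\|x_n-x^*\|\le7\beta_n/4$, which is (2.4).

For the last assertion put $e_n=\|x_n-x^*\|$. The inverses in (1.2) are uniformly bounded, so at step $n$ we have $d=O(e_n)$ and, by (2.2), $\delta=O(e_n^2)$. Since $\int_0^1(\frac12-\theta)\,\mathrm d\theta=0$, we may subtract $F''(x_n)$ from $F''(x_n+\theta d)$ in (2.3). The Lipschitz condition then gives $F(x_{n+1})=O(e_n^3)$. As $F'(x^*)$ is invertible, $e_{n+1}=O(e_n^3)$. □

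## 3. Numerical Examples

**Example 3.1** (assertion (c) fails). Let $X=Y=\mathbb R$, $\Omega=(-1,1)$, $x_0=0$ and
$$F(x)=\frac1{10}-x+\frac{x^2}{1-x}.$$
Then $F'(0)=-1$ and $|F''(x)|\le2/(1-|x|)^3$. All the hypotheses of Ref. [10] hold with $\gamma=1$ and $\alpha=\beta=1/10$, and $F=g$. We find $y_0=1/10$ and $F'(y_0)=-62/81$, so
$$x_1=t_1=\frac1{20}\Big(1+\frac{81}{62}\Big)=\frac{143}{1240}>0.115>\frac{11-\sqrt{41}}{40}=t^*.$$
Thus $x_1\notin\overline{S(x_0,t^*)}$, and the claimed error bound $t^*-t_1$ is negative. The hypotheses also hold on $\Omega=(-0.115,0.115)$, and then $x_1\notin\Omega$. So a larger ball must be assumed, even when $\alpha\le1/7$.

In fact, the claim that $t_n<t^*$ for all $n$ fails whenever $0<\alpha<3-2\sqrt2$. If it held, convexity would give $t_n+g(t_n)\le s_n\le t_{n+1}$, and so $t_n\to t^*$. With $d_n=s_n-t_n>0$, Lemma 2.2 would then give
$$g(t_{n+1})=-\tfrac1{12}g'''(t^*)\,d_n^3+o(d_n^3)<0$$
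for large $n$, a contradiction. This sign agrees with the known error equation [4, 6].

**Example 3.2** (the γ-condition guarantees no order above two). Let $F(x)=x+|x|^\nu$ on $(-1,1)$, where $2<\nu<3$. For small $x_0>0$, part 2 of Theorem 2.1 applies with $\gamma=3$, $\beta=F(x_0)$ and $x^*=0$. Expanding (1.2) gives
$$x_{n+1}=\big(\tfrac\nu2-1\big)|x_n|^\nu+O(|x_n|^{2\nu-1}).$$
The order is therefore exactly $\nu$, which can be arbitrarily close to $2$.

**Example 3.3** (assertion (b) fails, even when $\Omega=X$). Give $X=Y=\mathbb R^{14}$ the $\ell^1$ norm. We construct a $C^\infty$ map on $X$ that satisfies the γ-condition at $0$ with $\alpha<3-2\sqrt2$, and for which (1.2) reaches a point where $F\ne0$ and $F'=0$.

We first build a piecewise quadratic model whose iterates leave the unit ball, and then insert a small copy of it near the double zero of $g$. The layered form of the model was suggested by the description of Newton iterates through tree dimension in Ref. [11]. Recall that the norm of a bilinear map on $\ell^1$ is the largest norm of its values on pairs of coordinate vectors.

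*Step 1: the model.* Use coordinates $(a_0,u,v,a_2,\dots,a_{12})$, and write
$$a_1=u+v,\qquad A_k=a_0+\dots+a_k,\qquad b_k=2^{-k-1},\qquad [c]_+=\max(c,0).$$
Let $G$ be the $C^1$ map with components
$$a_0-\tfrac12,\qquad(1-a_0)u-\tfrac12[a_0]_+^2+\tfrac12[a_0-\tfrac14]_+^2,\qquad(1-a_0)v-\tfrac12[a_0-\tfrac14]_+^2,$$
$$(1-A_k)a_{k+1}-\tfrac12a_k^2+\kappa_k\qquad(1\le k\le11). \tag{3.1}$$
Here $\kappa_1=[v-\frac1{16}]_+^2$, $\kappa_k=[a_k-b_k]_+^2$ for odd $k\ge3$, and $\kappa_k=0$ for even $k$. The Jacobian is lower triangular, with diagonal entries $1$ and $1-A_k$ $(0\le k\le11)$. The map vanishes at $(\frac12,\frac3{16},\frac1{16},b_2,\dots,b_{12})$.

For $k\ge2$, let $z_k(c)$ agree with this zero before the coordinate $a_k$, have $a_k=(1+c)b_k$, and have all later coordinates $0$. Applying (1.2) to $G$ from $x_0=0$ gives
$$y_0=(\tfrac12,0,\dots,0),\quad x_1=(\tfrac12,\tfrac18,\tfrac18,0,\dots,0),\quad y_1=(\tfrac12,\tfrac3{16},\tfrac1{16},\tfrac9{64},0,\dots,0)=z_2(\tfrac18).$$

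Let $0<c<1$ and $2\le k\le11$. At $z_k(c)$ the diagonal entries are at least $(1-c)b_k$, so $G'$ is invertible. A Newton step from this point changes only $a_k$, which becomes $b_k$, and $a_{k+1}$. By linearising (3.1), the new $a_{k+1}$ satisfies
$$(1-c)\,b_k\,a_{k+1}=\begin{cases}\frac12(1-c^2)b_k^2,&k\text{ even},\\[2pt] \frac12(1+c^2)b_k^2,&k\text{ odd}.\end{cases}$$
The step thus leads to $z_{k+1}(c)$ for even $k$, and to $z_{k+1}\big(c(1+c)/(1-c)\big)$ for odd $k$.

If $G$ is quadratic along $[x_n,y_n]$, then $G(y_n)=\frac12(G'(y_n)-G'(x_n))(y_n-x_n)$. By (2.2), $x_{n+1}$ is then the Newton step from $y_n$. It follows inductively that
$$y_n=z_{2n}(c_n)\ \ (1\le n\le6),\qquad x_{n+1}=z_{2n+1}(c_n)\ \ (1\le n\le5),$$
where $c_1=1/8$ and $c_{n+1}=c_n(1+c_n)/(1-c_n)$. Indeed, no argument of $[\,\cdot\,]_+$ changes sign along $[x_n,y_n]$ for $1\le n\le5$, and
$$c_2=\tfrac9{56},\quad0.22<c_3<0.23,\quad0.34<c_4<0.37,\quad0.69<c_5<0.81,\quad c_6>3.$$
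Consequently $\|y_6\|=1+(c_6-1)b_{12}>1$.

With $a=a_0$ and $\xi=(u,v,a_2,\dots,a_{12})$, write
$$G(a,\xi)=\big(a-\tfrac12,\ (1-a)\xi-U(a)-Q(\xi)\big),$$
where $U(a)=0$ for $a\le0$, $Q(0)=0$ and $Q'(0)=0$. Off finitely many hyperplanes, each second partial derivative of $U$ or $Q$ is zero or a signed coordinate vector. So $\|U''\|\le1$ and $\|Q''\|\le1$ there. It follows that $\|Q'(\xi)\|\le\|\xi\|$ and $\|Q(\xi)\|\le\frac12\|\xi\|^2$ everywhere.

*Step 2: the scalar sequence.* Take $\gamma=1$ and $\beta=3-2\sqrt2$, so that $g(t)=2(r-t)^2/(1-t)$. Put $h=-g'$ and $\mu(t)=(1-t)/(2-r-t)$. On $[0,r]$, $\mu$ decreases from $2-\sqrt2$ to $1/2$. For $0\le t<r$ and $s=t+g(t)/h(t)$, direct calculation gives
$$\frac{g(t)}{h(t)}=\mu(t)(r-t),\qquad\frac{g(t)}{h(s)}=\sqrt2\,(1-s)\frac{\mu(s)}{\mu(t)}(r-t)<\sqrt2\,(r-t).$$
The second quotient exceeds the first, and their mean lies in $[\frac12(r-t),\,r-t)$. Hence $t_n<s_n<t_{n+1}<r$ and $t_n\to r$.

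*Step 3: inserting the model.* For large $m$ put $t=t_m$, $\lambda=r-t$ and $L=g''(t)$. Let $f$ equal $g$ to the left of $t$, and equal the tangent line of $g$ at $t$ to the right. For $x=(s,\xi)$ with $\|x\|<1$, define
$$H(s,\xi)=\Big(-f(s),\ \ h(s)\xi-L\lambda^2U\big(\tfrac{s-t}\lambda\big)-g''(s)\lambda^2Q\big(\tfrac\xi\lambda\big)\Big).$$
Then $H'$ is locally Lipschitz, $H'(0)=I$, and $H(0)=-\beta e$ with $e=(1,0,\dots,0)$.

All derivatives of $g$ of order at least two are positive on $(-\infty,1)$. The term $f''$ occurs only for $s<t$, and the term $LU''$ only for $s>t$, where $L\le g''(s)$. So, off finitely many hyperplanes,
$$\|\partial_s^2H\|\le g''(s)+g'''(s)\|\xi\|+\tfrac12g^{(4)}(s)\|\xi\|^2,$$
$$\|\partial_s\partial_{\xi_i}H\|\le g''(s)+g'''(s)\|\xi\|,\qquad\|\partial_{\xi_i}\partial_{\xi_j}H\|\le g''(s).$$
Taylor's formula for $g''$ now gives
$$\|H''(x)\|\le g''(s+\|\xi\|)\le g''(\|x\|)\quad\text{almost everywhere}. \tag{3.2}$$

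For $s\le t$ we have $H(s,0)=(-g(s),0)$ and $H'(s,0)=h(s)I$. By Step 2, the iteration for $H$ from $0$ therefore reaches $x_m=(t,0)$. As $m\to\infty$, we have $h(t)/(L\lambda)\to1$ and $g(t)/(L\lambda^2)\to1/2$, because $r$ is a double zero of $g$. Hence
$$(L\lambda^2)^{-1}H(t+\lambda a,\lambda\xi)\longrightarrow G(a,\xi),$$
together with first derivatives, uniformly on bounded subsets of $\{a\ge0\}$.

The model iterates after $x_0$ have $a=1/2$, and $G'$ is invertible at all those preceding $y_6$. By affine invariance and continuity, the rescaled points $x_m,y_m,\dots,y_{m+6}$ for $H$ exist for large $m$ and tend to the points $x_0,y_0,\dots,y_6$ for $G$. We can thus fix $m$ so that $\|y_{m+6}\|>t+\lambda=r$, while all iterates up to and including $y_{m+6}$ lie in $S(0,1/2)$.

*Step 4: smoothing.* Write $H(x)=x-\beta e-\Phi(x)$. Let $\Phi_\varepsilon$ be the convolution of $\Phi$ with a smooth probability density supported in $S(0,\varepsilon)$. By (3.2), for $\|x\|\le1/2$ and small $\varepsilon$,
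$$\|\Phi_\varepsilon''(x)\|\le g''(\|x\|+\varepsilon)\le(1-2\varepsilon)^{-3}g''(\|x\|).$$
So the smooth map
$$H_\varepsilon(x)=x-(\beta-\varepsilon)e-(1-2\varepsilon)^3\big(\Phi_\varepsilon(x)-\Phi_\varepsilon(0)-\Phi_\varepsilon'(0)x\big)$$
satisfies the γ-condition at $0$, on the whole closed ball $\overline{S(0,r)}$, with $\gamma=1$ and $\alpha=3-2\sqrt2-\varepsilon$.

As $\varepsilon\to0$, $H_\varepsilon\to H$ in $C^1$ on $S(0,1/2)$. For small $\varepsilon$, the sequence $x_0,y_0,x_1,\dots$ for $H_\varepsilon$ therefore has a first term $z$ outside $\overline{S(0,r)}$, and $\|z\|<1/2$. Choose a smooth function $\chi$ that equals $1$ near $\overline{S(0,r)}$ and has compact support in $S(0,\|z\|)$, and set
$$F=\chi H_\varepsilon+(1-\chi)e .$$
This map is smooth on $\mathbb R^{14}$, satisfies the same γ-condition, and has the same iterates up to $z$. But $F(z)=e\neq0$ and $F'(z)=0$, so (1.2) cannot be continued.

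## 4. Conclusion

The main theorem of Ref. [10] does not hold as stated, although its existence and uniqueness assertion survives. Under the γ-condition with $\alpha\le1/7$ and $\overline{S(x_0,7\beta/4)}\subset\Omega$, one Taylor identity and a one-step estimate give convergence of Homeier's method and the bound (2.4). For maps defined on the whole space, the supremum of the admissible bounds on $\alpha$ is at least $1/7$ and strictly less than $3-2\sqrt2$. We have not determined its value.
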